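# Information-Directed Sampling from One Imagined Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of posterior samples needed for information-directed sampling (IDS) depends on the number $K$ of actions. If a hypermodel serves only as a source of samples, the dependence is essentially linear: for every $\eta>0$, no agent that draws $K^{1-\eta}$ samples can match the regret of IDS on all priors. The dependence becomes polylogarithmic once the hypermodel can be retrained on one imagined data point. Our agent draws a model, pretends to have observed that model's best action and its value, and measures how its predictions move. For every prior, its Bayesian regret over $T$ periods is of order $\sqrt{(1+\Gamma)T(H+\log T+\log\log K)}$. Here $H$ is the entropy of the optimal action and $\Gamma$ is the worst-case information ratio of the convex hull of the model class. The agent knows neither quantity and never conditions on an action being optimal.

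## 1 Introduction

An agent that learns by acting must decide which of its uncertainties are worth paying to resolve. Most of what is unknown about a complex environment has no bearing on which action is best. IDS (Russo & Van Roy, 2018) therefore weighs the regret of an action against what it reveals about the optimal action. Its regret bound involves the entropy of that action, which is at most $\log K$ however complex the environment is. Its regret can be far below that of Thompson sampling (TS).

Dwaracherla et al. (2020) proposed to make IDS practical with *hypermodels*, which turn random indices into approximate posterior samples. Their agent groups samples by optimal action and compares the groups. As they point out, this takes a number of samples that grows with $K$. With too few, each group holds one sample, and relevant and irrelevant uncertainty look alike. The sample cost is thus exponential in the quantity $\log K$ that appears in the regret bound.

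We ask whether that cost can be avoided, in three parts.

**Q: Can a hypermodel deliver the guarantee of IDS with few samples?**
**A: Yes.** For every convex model class, $O(T\log(KT))$ retrainings per period suffice. Each adds one data point and is followed by $O(T\log(KT))$ samples.

**Q: Can samples alone do the same?**
**A: No.** Even with exact samples and unlimited computation, matching IDS takes $K^{1-o(1)}$ of them. An exponential gap remains on convex classes whose information ratio is bounded by a constant.

**Q: Does the guarantee reach beyond Thompson sampling?**
**A: Yes.** It gives regret $O(\sqrt T\log(dT))$ on the $d$-dimensional one-sparse problem of Dwaracherla et al., where TS incurs $\Omega(\min\{T,d\})$. It also covers concave rewards, where the action set is exponentially large.

The closest algorithms come from Bayesian optimization with Gaussian processes. Joint entropy search (Hvarfner et al., 2022; Tu et al., 2022) adds a sampled maximizer and its value to the data, then truncates the predictive distribution. Hvarfner et al. (2023) score actions by the disagreement that this creates. Imagining an optimum is their idea, introduced as an approximation to conditioning on it. Our contribution is to prove that, for arbitrary priors, the data point alone suffices for a guarantee of IDS type, even when it approximates that conditioning poorly. Takeno (2026) bounds the simple regret of a lookahead method for Gaussian processes. Elahi et al. (2026) bound the Monte Carlo error of IDS in causal bandits, and Kobiela & Gutmann (2026) estimate information gain with learned densities of the optimal action. Guarantees for ensembles and linear hypermodels (Qin et al., 2022; Li et al., 2025; Janz et al., 2026) concern approximate TS in linear bandits. Regret bounds in terms of $\log K$ and the convex hull of the class are known (Foster et al., 2021; 2022), but the algorithms condition on the optimal action or solve a minimax problem over the class. Our proofs use the information ratio argument of Russo & Van Roy (2016), a selection bias bound in the style of Russo & Zou (2016), and Poisson moment matching as in Raskhodnikova et al. (2009) and Valiant (2011).

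## 2 Models and Training

Let $\mathcal X$ be a set of $K\ge2$ actions and let $T\ge2$. An environment $\theta^*$ is drawn from an arbitrary prior. In period $t=0,\dots,T-1$, the agent selects $X_t$ and observes a reward $Y_{t+1}$. Given $\theta^*$ and the past, the law of this reward depends only on $(\theta^*,X_t)$. It has mean $f_{\theta^*}(X_t)\in[0,1]$ and is $\sigma$-sub-Gaussian. All reward laws have densities with respect to a common measure.

Let $a(\theta)$ maximize $f_\theta$, with ties broken by a fixed order. Write $A^*=a(\theta^*)$ and let $H\le\log K$ be its entropy. Let $\mathcal D_t$ be the data gathered before period $t$, and let $P_t$ and $\mathbb E_t$ be the posterior and its expectation. The objective is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t<T}\big(f_{\theta^*}(A^*)-f_{\theta^*}(X_t)\big).$$

For a function $h$ on $\mathcal X$ and an action distribution $\pi$, we write $h(\pi)=\sum_x\pi_xh(x)$. The letter $C$ denotes a universal constant.

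### 2.1 Training on an Imagined Observation

Set $N=\lceil4T\log(4KT)\rceil$. An *imagined observation* is a pair $\chi=(a,u)\in\mathcal X\times\mathbb R$, treated as a measurement of $f_\theta(a)$ with Gaussian noise of standard deviation $1/N$. Adding it to the data gives the posterior

$$P_t^\chi(d\theta)\ \propto\ \exp\!\big(-N^2(u-f_\theta(a))^2/2\big)\,P_t(d\theta).$$

In a training loss, this is one more weighted squared error.

We treat training as a black box. A hypermodel trained on $\mathcal D_t$, or on $\mathcal D_t$ and $\chi$, is assumed to produce independent samples from a law within total variation distance $1/T$ of $P_t$, or of $P_t^\chi$. Its architecture is unrestricted.

### 2.2 The Information Ratio

Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be any closed convex set containing every $f_\theta$. For a distribution $\nu$ on $\mathcal F$ and $h\sim\nu$, put $\Delta_\nu(x)=\mathbb E[\max h-h(x)]$ and $V_\nu(x)=\operatorname{Var}h(x)$. Define

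$$\Gamma=\sup_\nu\min_\pi\frac{\Delta_\nu(\pi)^2}{V_\nu(\pi)+1/T}.$$

Since $\operatorname{Var}h(x)\ge\operatorname{Var}\mathbb E[h(x)\mid\arg\max h]$, this is at most the worst-case variance-based information ratio of Russo & Van Roy (2018) over $\mathcal F$.

## 3 Exploration Schemes

Write $m_t(x)=\mathbb E_tf_\theta(x)$ for the posterior mean and $r_t(x)=\mathbb E_t\max f_\theta-m_t(x)$ for the expected regret.

### 3.1 Variance-IDS

Variance-IDS draws $X_t$ from a distribution that minimizes $r_t(\pi)^2/v_t(\pi)$, where $0/0=0$ and

$$v_t(x)=\operatorname{Var}_t\,\mathbb E_t[f_\theta(x)\mid a(\theta)].$$

If the minimum never exceeds $\bar\Gamma$, its regret is at most $C\sqrt{(1+\sigma^2)\bar\Gamma TH}$. The conditional expectation is the part that is expensive to estimate.

### 3.2 Imagined IDS

Draw $\theta\sim P_t$ and an independent $\xi\sim\mathcal N(0,1)$, and form

$$\chi=(A,U),\qquad A=a(\theta),\qquad U=f_\theta(A)+\xi/N.\tag{1}$$

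Let $m_t^\chi$ be the mean of $f_\theta$ under $P_t^\chi$. We replace $v_t$ with

$$w_t(x)=\mathbb E_\chi\big(m_t^\chi(x)-m_t(x)\big)^2.$$

In each period, *imagined IDS* does the following.

1. Draw $f_1,\dots,f_N$ from the hypermodel trained on $\mathcal D_t$. Let $\hat m$ be their average and $\hat r(x)=\frac1N\sum_i\max f_i-\hat m(x)$.
2. For each $i$, form $\chi_i$ from $f_i$ as in (1). Train on $\mathcal D_t$ and $\chi_i$, and let $\hat m_i$ be the average of $N$ samples from the result.
3. Set $\hat w(x)=\frac1N\sum_i(\hat m_i(x)-\hat m(x))^2$. Draw $X_t$ from a minimizer $\pi_t$ of $\hat r(\pi)^2/(\hat w(\pi)+1/T)$.

The imagined observations are then discarded. The scheme needs to know only $K$ and $T$.

## 4 Can a Hypermodel Deliver the Guarantee of IDS with Few Samples?

**Theorem 1.** *For every prior, imagined IDS satisfies*

$$\mathrm{Regret}(T)\le C\sqrt{(1+\sigma^2)(1+\Gamma)\,T\,(H+\log N)}.$$

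The proof is in Appendix A. It does not show that $w_t$ is close to $v_t$, which can be false. Models in which $A$ merely pays $U$ can far outweigh those in which $A$ is optimal.

Instead, the proof compares three forecasters over the whole run. The first is the agent. The second is told the true optimal action and its noisy value. The third sees the same pair, but believes that the action was picked without regard to the environment. In cumulative log loss, the second beats the first by at most $H+\log N$ and the third by at most $H$. The first and third therefore disagree little in total, and their disagreement is what $w_t$ measures. This limits how long the agent can be distracted, however much irrelevant uncertainty the prior contains.

## 5 Can Samples Alone Do the Same?

A *sampling agent* knows $K$ and $T$, observes its rewards, and has access to the prior only through independent exact samples of the function $f_\theta$ from the current posterior. It may store all of them and use unlimited computation. TS and the sample-based variance-IDS of Dwaracherla et al. (2020) are examples.

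**Theorem 2.** *For each integer $k\ge0$ there is a constant $C_k$ with the following property. Let $M\ge T\ge2$ and $K\ge C_kT^2M^{1+1/(k+1)}$. For every sampling agent that draws at most $M$ samples in total, there is a prior with noiseless rewards such that:*

*(i) the agent has regret at least $T/12$;*

*(ii) exact variance-IDS and imagined IDS both have regret at most $C\sqrt{T\log K}$;*

*(iii) if $k=0$, the prior is supported on a closed convex class with $\Gamma\le644$.*

Appendix B proves (i) and (ii), and Appendix C proves (iii). Fix $\eta\in(0,1/2]$ and take $k\ge4/\eta$. For large $K$, an agent with $K^{1-\eta}$ samples can then be forced to incur linear regret at any horizon $T\le K^{\eta/4}$. At $T=\lceil\log^3K\rceil$, imagined IDS has regret $O(T/\log K)$ on the same problem and draws only polylogarithmically many samples.

The exponent is sharp. With $1/T$ added to its denominator, sample-based variance-IDS attains the bound of Section 3.1, with $1+\bar\Gamma$ and $1+H$ in place of $\bar\Gamma$ and $H$, from $O(KT\log(KT))$ samples per period. This is shown at the end of Appendix A.

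## 6 Does the Guarantee Reach Beyond Thompson Sampling?

In the one-sparse problem of Dwaracherla et al. (2020), $f_\theta(x)=\theta^\top x$ and $\theta$ is a one-hot vector of dimension $d\ge4$, a power of two. The actions are the one-hot vectors and the vectors $\frac12\mathbf 1_I$, for proper dyadic intervals $I$ of length at least two.

**Corollary 1.** *Let $\sigma\le1$. For every prior of the following kinds, imagined IDS has the stated regret.*

*(a) On the one-sparse problem, $O(\sqrt T\log(dT))$.*

*(b) If each $f_\theta$ is a concave $1$-Lipschitz function from the unit ball of $\mathbb R^d$ to $[0,1]$, and $\mathcal X$ is a $1/T$-net of size at most $(3T)^d$, then $O(d^{5/2}\sqrt T\log(dT))$, with $N=O(dT\log T)$.*

The proof is in Appendix C. In (a), TS plays only one-hot vectors. Under the uniform prior it tries the right one within $t$ periods with probability at most $t/d$, so its regret is $\Omega(\min\{T,d\})$. The rate in (b) is that of Lattimore (2020). Here it is attained with polynomially many samples by a scheme that makes no use of concavity.

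## 7 Conclusion

Used as a sampler, a hypermodel needs nearly as many samples as there are actions to match IDS. Retrained on one imagined observation at a time, it attains the guarantee of IDS on convex classes with polylogarithmic dependence on that number.

Theorem 1 is a reduction to posterior inference. It does not establish that a given training procedure is accurate enough, and it does not remove the search over actions in step 3. For nonconvex classes, passing to the convex hull can increase the information ratio. We do not know whether the number of retrainings per period must grow with the horizon.

## A Regret of Imagined IDS

Let $\varepsilon=T^{-1/2}$, and define

$$s_t(\pi)=\sqrt{w_t(\pi)+\varepsilon^2},\qquad\rho_t=\min_\pi\frac{r_t(\pi)}{s_t(\pi)}.$$

We first prove a bound that involves only the posteriors that the agent visits.

**Theorem 3.** *For every prior and every $\rho\ge0$, imagined IDS satisfies*

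$$\mathrm{Regret}(T)\le1+\sum_{t<T}\mathbb P(\rho_t>\rho)+49(\rho+1)\sqrt{T\big(1+(1+4\sigma^2)(2H+\log N)\big)}.$$

We use a standard consequence of the Donsker–Varadhan formula. If $Z$ is $\tau$-sub-Gaussian under $R$, then

$$(\mathbb E_PZ-\mathbb E_RZ)^2\le2\tau^2\,\mathrm{KL}(P\|R).\tag{2}$$

By Hoeffding's lemma, every mixture of the reward laws at an action is sub-Gaussian with $\tau^2=\sigma^2+1/4$.

**Lemma 1.** *For any agent, $\mathbb E\sum_{t<T}w_t(X_t)\le(1+4\sigma^2)(2H+\log N)$.*

**Proof of Lemma 1:** Generate one pair $\chi=(A,U)$ from the true environment $\theta^*$ by (1), and hide it from the agent. Let $P$ be the joint law of $(\theta^*,\chi,\mathcal D_T)$. Given $\mathcal D_t$, the pair $\chi$ has the law used to define $w_t$, and it is independent of $X_t$. Hence

$$\mathbb E\,w_t(X_t)=\mathbb E_P\big(m_t^\chi(X_t)-m_t(X_t)\big)^2.$$

Define a second law $R$ by one change: $A$ keeps its marginal distribution but is drawn independently of $\theta^*$. We still set $U=f_{\theta^*}(A)+\xi/N$ and run the same agent. The density $dP/dR$ equals $\mathbf 1\{A=a(\theta^*)\}$ divided by the marginal probability of $A$, so $\mathrm{KL}(P\|R)=H$. Under $R$, the conditional law of $\theta^*$ given $(\chi,\mathcal D_t,X_t)$ is exactly $P_t^\chi$.

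Consider three conditional laws of $Y_{t+1}$:

$$p_t=P(\cdot\mid\mathcal D_t,X_t),\qquad p_t^*=P(\cdot\mid\chi,\mathcal D_t,X_t),\qquad q_t=R(\cdot\mid\chi,\mathcal D_t,X_t).$$

The means of $p_t$ and $q_t$ are $m_t(X_t)$ and $m_t^\chi(X_t)$. The chain rule and data processing give

$$\sum_t\mathbb E_P\,\mathrm{KL}(p_t^*\|q_t)\le\mathrm{KL}(P_{\chi,\mathcal D_T}\|R_{\chi,\mathcal D_T})\le H,$$

$$\sum_t\mathbb E_P\,\mathrm{KL}(p_t^*\|p_t)=I(\chi;\mathcal D_T)\le H+I(U;\theta^*\mid A)\le H+\log N.$$

The last step is the Gaussian channel bound $\frac12\log(1+N^2/4)\le\log N$, for an input of variance at most $1/4$.

Compare the means of $p_t$ and $q_t$ with that of $p_t^*$ using (2). This yields

$$\big(m_t^\chi(X_t)-m_t(X_t)\big)^2\le(1+4\sigma^2)\big(\mathrm{KL}(p_t^*\|q_t)+\mathrm{KL}(p_t^*\|p_t)\big).$$

Take expectations and sum over $t$. **q.e.d.**

**Lemma 2.** *In each period, with conditional probability at least $1-1/T$, we have $r_t(\pi_t)\le49(\rho_t+1)s_t(\pi_t)$.*

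**Proof of Lemma 2:** Let $\hat\mu$ average $N$ independent copies of a $[0,1]$-valued variable with mean $\mu$. Each of the events

$$|\hat\mu-\mu|>\varepsilon,\qquad|\sqrt{\hat\mu}-\sqrt\mu|>\varepsilon$$

has probability at most $2e^{-N/T}$. The first bound is Hoeffding's inequality. The second follows from its relative entropy form, because the Bernoulli divergence satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. A total variation error of $1/T$ moves both $\mu$ and $\sqrt\mu$ by at most $\varepsilon$.

Let $\bar w(x)=\frac1N\sum_i(m_t^{\chi_i}(x)-m_t(x))^2$. Consider, for all $i$ and $x$, the errors

$$\tfrac1N\textstyle\sum_j\max f_j-\mathbb E_t\max f_\theta,\quad\hat m(x)-m_t(x),\quad\hat m_i(x)-m_t^{\chi_i}(x),\quad\sqrt{\bar w(x)}-\sqrt{w_t(x)}.$$

There are at most $2NK$ of them, and $N\le16KT^2$. All are therefore at most $2\varepsilon$ in magnitude, except with probability $4NKe^{-N/T}\le64K^2T^2/(4KT)^4\le1/T$.

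On this event, $|\hat r-r_t|\le4\varepsilon$ and, by Minkowski's inequality, $|\sqrt{\hat w}-\sqrt{w_t}|\le6\varepsilon$ at every action. Put $\hat s(\pi)=\sqrt{\hat w(\pi)+\varepsilon^2}$. Minkowski's inequality again gives $|\hat s(\pi)-s_t(\pi)|\le6\varepsilon$ for all $\pi$. Both quantities are at least $\varepsilon$, so each is at most seven times the other.

A distribution that attains $\rho_t$ thus has $\hat r(\pi)\le(7\rho_t+4)\hat s(\pi)$. So does $\pi_t$, which minimizes $\hat r/\hat s$. Hence

$$r_t(\pi_t)\le4\varepsilon+7(7\rho_t+4)s_t(\pi_t)\le(49\rho_t+32)s_t(\pi_t).$$

**q.e.d.**

**Proof of Theorem 3:** The regret equals $\mathbb E\sum_tr_t(\pi_t)$, and $r_t\le1$. Periods in which Lemma 2 fails or $\rho_t>\rho$ account for the first two terms. The rest contribute at most $49(\rho+1)\mathbb E\sum_ts_t(\pi_t)$. By Cauchy–Schwarz,

$$\mathbb E\sum_ts_t(\pi_t)\le\sqrt{T\Big(1+\mathbb E\sum_tw_t(X_t)\Big)}.$$

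Lemma 1 completes the proof. **q.e.d.**

To bound $\rho_t$, we need to know that the retrained hypermodel accepts the imagined value, although that value was selected for being large.

**Lemma 3.** *For $\chi=(A,U)$ drawn by (1), $\ \mathbb E_\chi m_t^\chi(A)\ge\mathbb E_t\max f_\theta-1/T$.*

**Proof of Lemma 3:** Let $Q$ be the law of $(\chi,\theta')$, where $\chi$ follows (1) and $\theta'\sim P_t^\chi$. Under a second law $R$, let $A$ have the same marginal, let $\theta'\sim P_t$ be independent of $A$, and let $U=f_{\theta'}(A)+\xi/N$.

The two laws share the conditional distribution of $\theta'$ given $\chi$, so $\mathrm{KL}(Q\|R)=\mathrm{KL}(Q_\chi\|R_\chi)$. By data processing, this is at most the divergence from $R$ of the joint law of $(\chi,\theta)$ in (1). As in Lemma 1, that divergence is the entropy of $A$, which is at most $\log K$.

Under $R$, the variable $U-f_{\theta'}(A)$ is $\mathcal N(0,N^{-2})$. By (2),

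$$\mathbb E_t\max f_\theta-\mathbb E_\chi m_t^\chi(A)=\mathbb E_Q[U-f_{\theta'}(A)]\le\frac{\sqrt{2\log K}}N\le\frac1T.$$

**q.e.d.**

**Proof of Theorem 1:** Fix $t$. Since $\mathcal F$ is closed and convex, $m_t^\chi\in\mathcal F$. Let $\nu$ be the law of $m_t^\chi$ and $\bar m$ its mean, which need not equal $m_t$. Choose $\pi$ with $\Delta_\nu(\pi)^2\le\Gamma(V_\nu(\pi)+\varepsilon^2)$, and set $b=\big(\sum_x\pi_x(\bar m(x)-m_t(x))^2\big)^{1/2}$. Then $w_t(\pi)=V_\nu(\pi)+b^2$. Lemma 3 and Cauchy–Schwarz give

$$r_t(\pi)\le\tfrac1T+\Delta_\nu(\pi)+\bar m(\pi)-m_t(\pi)\le\varepsilon+\sqrt{\Gamma(V_\nu(\pi)+\varepsilon^2)}+b\le\big(1+\sqrt{\Gamma+1}\big)s_t(\pi).$$

Apply Theorem 3 with $\rho=1+\sqrt{\Gamma+1}$. **q.e.d.**

**Sample-based variance-IDS.** Suppose that $n\ge CKT\log(KT)$ exact samples are drawn. Let $n_a$ of them have optimal action $a$, and let $\bar f_a$ be their average. Condition on the optimal actions and apply Hoeffding's inequality. With probability at least $1-1/T$, every nonempty group and every $x$ satisfy

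$$n_a\big(\bar f_a(x)-\mathbb E_t[f_\theta(x)\mid a(\theta)=a]\big)^2\le\log(2K^2T).$$

Replacing the group averages by the true conditional means then changes the square root of the estimate of $v_t(x)$ by at most $\sqrt{K\log(2K^2T)/n}\le\varepsilon$. The proofs of Lemma 2 and Theorem 3 now apply to $v_t$, with different constants. Lemma 1 is replaced by the usual consequence of (2) and the chain rule,

$$\mathbb E\sum_tv_t(X_t)\le2(\sigma^2+\tfrac14)H.\tag{3}$$

This proves the claim at the end of Section 5.

## B A Lower Bound for Sampling Agents

**Proof of Theorem 2, parts (i) and (ii):** We draw the prior at random. One group of actions holds almost all of its mass, but repeated optimal actions among the samples occur at the same rate in every group.

**Step 1: Construction.** Set

$$L=17T,\quad\ell=\lceil24\log K\rceil,\quad n=K-L\ell-1,\quad B=48\cdot2^kLT,\quad M'=M+32(k+1)T,$$

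and $\lambda_i=4M'(1+iB)/n$ for $0\le i\le k$. For $C_k$ large enough, $n\ge K/2$ and

$$\lambda_k^{k+1}\le1/(128M').\tag{4}$$

In particular, $\lambda_k\le1$. The actions are one *safe action*, $n$ *guesses*, and $L$ groups of $\ell$ *probes*.

Draw a special group $J$ uniformly from $\{1,\dots,L\}$. Independently for each guess $a$, draw a uniform codeword $c_a\in\{0,1\}^\ell$ and an independent type $(g(a),i(a))$. The possible types are $(J,i)$ with $i$ even and $(g,i)$ with $g\ne J$ and $i$ odd. Each has probability

$$\alpha_i=Z^{-1}\binom ki e^{\lambda_i}\lambda_i^{-2},$$

where $Z$ normalizes. Call $\lambda(a)=\lambda_{i(a)}$ the *rate* of $a$, and call all these choices an *instance*.

An instance defines a prior as follows. The optimal action $A^*$ is a guess drawn with probability proportional to its rate. It pays $1$, the other guesses pay $0$, and the safe action pays $3/4$. Each probe carries a fixed bit and pays half of that bit. The bits in group $g(A^*)$ form the word $c_{A^*}$. All other bits are independent and fair.

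**Step 2: Typical instances.** Since $\alpha_0\le1$, we have $Z\ge\lambda_0^{-2}$. For $i\ge1$ this gives $\alpha_i\lambda_i\le e\binom ki\lambda_0/B$, so

$$\mathbb E\big[\lambda(a)\mathbf 1\{i(a)\ge1\}\big]\le eL2^k\lambda_0/B\le\lambda_0/(16T).\tag{5}$$

The total rate is at least $n\lambda_0=4M'$. Each guess therefore has prior probability at most $1/(4M')\le1/(128T)$.

Call an instance *regular* if the prior mass outside group $J$ is at most $1/T$ and any two codewords differ in at least $\ell/4$ places. The first condition fails with probability at most $1/16$, by (5) and Markov's inequality. The second fails with probability at most $K^2e^{-\ell/8}\le1/16$, by Hoeffding's inequality.

Give each guess $a$ an independent Poisson process of rate $\lambda(a)$. Mark each arrival with an array of probe bits that equals $c_a$ in group $g(a)$ and is freshly uniform elsewhere. Let $E$ be the event that no guess has more than $k+1$ arrivals in $[0,1]$. By (4) and (5),

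$$\mathbb P(E^c)\le n\,\mathbb E\lambda(a)^{k+2}\le2n\lambda_0\lambda_k^{k+1}\le1/16.$$

In a regular instance, group $J$ has total rate at least $2M'$. By Chebyshev's inequality, it has fewer than $M'$ arrivals in $[0,1]$ with probability at most $2/M'\le1/16$.

**Step 3: The null run.** Run the agent with every guess paying $0$ and every probe carrying an independent fair bit. Answer its requests from the instance's posterior given those observations. Stop if it selects a probe in group $J$. For a regular instance these posteriors exist, because group $J$ always contains an untried guess.

Call a group *open* once one of its probes has been selected. By Bayes' rule, the posterior of $A^*$ is proportional to the following weights:

- A tried guess has weight zero.
- An untried guess in an unopened group has weight $\lambda(a)$.
- An untried guess in a group with $j\ge1$ observed bits has weight $2^j\lambda(a)$ if $c_a$ agrees with those bits, and zero otherwise.

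We generate each sample by a race, using a clock that starts at zero. Untried guesses in unopened groups enter with their next Poisson arrivals after the clock. Guesses in open groups enter with fresh exponential waiting times whose rates are their weights. The clock advances to the winning time, and the winner is the sample's optimal action.

The sample's probe bits are the winner's mark, or a fresh mark if its group is open, overwritten by the bits already observed. By memorylessness, this produces independent exact posterior samples. We abort the run if a race has no winner by time $1$. With this convention, the run is defined for every instance.

Suppose that $E$ holds and group $J$ has at least $M'$ arrivals in $[0,1]$. At any point, at least $M'-(k+1)T\ge M$ of them belong to untried guesses. The clock passes such an arrival only by using it to answer a request. In this case the run is never aborted.

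**Step 4: The special group is hidden.** Fix a set $G$ of groups. Let $\mathcal V_G$ list the marked arrivals in $[0,1]$ of every guess, together with the types and codewords of the guesses in groups of $G$. We claim that the law of $\mathcal V_G$, restricted to $E$, is the same for all values $J\notin G$.

Guesses are independent given $J$, so it suffices to consider one. There are three cases.

- If its group lies in $G$, the probability of its type and the law of its data do not depend on $J\notin G$.
- Suppose that its group lies outside $G$ and it has $j\le1$ arrivals. The probability of this is independent of $J\notin G$ by symmetry. A single mark is uniform whatever the group, because the codeword is uniform.
- Suppose that it lies in a given group $g\notin G$ and has $j$ arrivals, where $2\le j\le k+1$. This has probability $(Zj!)^{-1}\sum_i\binom ki\lambda_i^{j-2}$, summed over even $i$ if $g=J$ and over odd $i$ otherwise. The two sums agree, because $\lambda_i^{j-2}$ is a polynomial in $i$ of degree less than $k$. Given $(g,j)$, the law of the marks does not depend on $J$.

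Arrival times are uniform given their number, so the claim follows.

For $g\notin G$, consider the event that $E$ holds, the run reaches period $t$ with open set $G$, and the agent then selects a probe in group $g$. When $J\notin G$, this event is determined by $\mathcal V_G$ and independent randomness, through a rule that does not involve $J$. It therefore has the same probability $\beta(t,G,g)$ for every $J\notin G$.

The probability that $E$ holds and the run stops at a probe of group $J$ in period $t$ is

$$z_t=\frac1L\sum_G\sum_{g\notin G}\beta(t,G,g).$$

For each $J$, the events above are disjoint, and only sets with $|G|\le T$ contribute. Averaging over $J$ gives

$$1\ge\frac1L\sum_G(L-|G|)\sum_{g\notin G}\beta(t,G,g)\ge16Tz_t.$$

Hence $\sum_tz_t\le1/16$.

**Step 5: Part (i).** Steps 2 and 4 list five failure events, each of probability at most $1/16$. So there is a regular instance for which, with probability at least $11/16$, the null run completes $T$ periods without selecting a probe in group $J$. Fix that instance.

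Draw $A^*$ from its prior, independently of the null run, and reuse the null run's bits outside group $g(A^*)$. Given the null run, $A^*$ is an untried guess in group $J$ with probability at least $1-1/T-1/128\ge63/128$. When both events occur, the real run coincides with the null run and loses at least $1/4$ in every period. The regret is at least

$$\frac{11}{16}\cdot\frac{63}{128}\cdot\frac T4\ge\frac T{12}.$$

**Step 6: Part (ii).** Let $p_a$ be the posterior probability that $A^*=a$, and let $p$ be the posterior mass of group $J$. Under any agent, Markov's inequality gives $\mathbb P(p<1/2)\le2/T$ in each period. We show that whenever $p\ge1/2$, some $\pi$ satisfies

$$r_t(\pi)^2\le128\,v_t(\pi).\tag{6}$$

If some $p_a\ge1/4$, guess $a$ has $r_t=1-p_a$ and $v_t=p_a(1-p_a)$, which suffices. Otherwise, let $\pi$ be uniform on the probes of group $J$. Two independent posterior draws of $A^*$, conditioned to lie in that group, differ with probability at least $1-\max_ap_a/p$. When they differ, their rewards differ by $1/2$ on at least a quarter of those probes. The law of total variance gives

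$$v_t(\pi)\ge p\cdot\frac12\Big(1-\frac{\max_ap_a}p\Big)\cdot\frac14\cdot\frac14\ge\frac1{128}.$$

As $r_t\le1$, this proves (6). By (3) and Cauchy–Schwarz, exact variance-IDS has regret at most $2+8\sqrt{T\log K}$.

For imagined IDS, note that $f_\theta(A)=\mathbf 1\{a(\theta)=A\}$ for any guess $A$. Thus $P_t^\chi$ is a mixture that puts weight $m_t^\chi(A)$ on $P_t(\cdot\mid a(\theta)=A)$. At every action, the means of these two laws differ by at most $1-m_t^\chi(A)$.

This quantity lies in $[0,1]$ and, by Lemma 3, has mean at most $1/T$. Its mean square is therefore also at most $1/T$, which gives $v_t\le2(w_t+1/T)$. By (6), $\rho_t\le16$ whenever $p\ge1/2$. Apply Theorem 3 with $\rho=16$, noting that $\log N=O(\log K)$ because $T\le K$. **q.e.d.**

## C Bounds on the Information Ratio

**Lemma 4.** *Let $h\sim\nu$. Suppose that a set $S\subseteq\mathcal X$ contains an optimal action of $h$ with probability at least $1-q$, where $q\in[0,1]$, and that $V_\nu(\pi'')\ge q/\kappa$ for some $\pi''$. Then some $\pi$ satisfies $\Delta_\nu(\pi)^2\le(2|S|+5\kappa)V_\nu(\pi)$.*

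**Proof of Lemma 4:** Let $A_S$ maximize $h$ over $S$, let $\pi'$ be its law, and let $\bar h=\mathbb Eh$. By Cauchy–Schwarz,

$$\mathbb E\max_Sh-\bar h(\pi')=\sum_{x\in S}\mathbb E\big[\mathbf 1\{A_S=x\}(h(x)-\bar h(x))\big]\le\sum_{x\in S}\sqrt{\pi'_xV_\nu(x)}\le\sqrt{|S|V_\nu(\pi')}.$$

For $\pi=(1-q/2)\pi'+(q/2)\pi''$, we obtain

$$\Delta_\nu(\pi)\le\sqrt{|S|V_\nu(\pi')}+\frac{3q}2,\qquad V_\nu(\pi)\ge\frac{V_\nu(\pi')}2+\frac{q^2}{2\kappa}.$$

One more use of Cauchy–Schwarz finishes the proof. **q.e.d.**

**Proof of Theorem 2, part (iii):** When $k=0$, every guess lies in group $J$. Let $\mathcal F$ be the convex hull of the prior's support. For $h\in\mathcal F$, the values at the guesses form a probability vector, and the values at the probes of group $J$ form the vector $\frac12\sum_ah(a)c_a$.

Call $a$ the *winner* of $h$ if $h(a)>3/4$. A winner is optimal, and if there is none, the safe action is optimal. With winner $a$, the probe values in group $J$ are within $1/8$ of $c_a/2$. Functions with different winners therefore differ by at least $1/4$ on at least a quarter of these probes.

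Given $\nu$, let $S$ consist of the safe action and a most likely winner. Let $p$ be the probability that there is a winner and $q$ the probability of a winner outside $S$. If $q>0$, two independent draws conditioned on having winners have different winners with probability at least $q/p$. The uniform distribution on the probes of group $J$ thus has

$$V_\nu\ge p\cdot\frac12\cdot\frac qp\cdot\frac14\cdot\frac1{16}=\frac q{128},$$

and this bound is trivial if $q=0$. Lemma 4 gives $\Gamma\le644$. **q.e.d.**

**Proof of Corollary 1:** (a) Let $\mathcal F$ consist of the functions $\theta^\top x$ with $\theta$ in the probability simplex. Given $\nu$ with mean parameter $\bar\theta$, let $S$ contain the actions for the two halves of the index set and the one-hot vectors $e_i$ with $\bar\theta_i\ge1/8$. Then $|S|\le10$.

The better half pays at least $1/4$, and at least as much as every other interval action. So if $S$ contains no optimal action, some $i$ has $\theta_i>1/4$ and $\bar\theta_i<1/8$. Let $q$ be the probability that $S$ contains no optimal action.

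Consider the maximal dyadic intervals of $\bar\theta$-mass below $1/8$, singletons included. Their parents have mass at least $1/8$, so there are at most $16\log_2d$ such intervals. On the event above, the action for the interval containing $i$ exceeds its mean by at least $1/16$. The variances of these actions therefore sum to at least $q/256$. Lemma 4 applies with $\kappa=4096\log_2d$, giving $\Gamma=O(\log d)$. Since $K\le2d$, Theorem 1 gives the claim.

(b) Theorem 3 of Lattimore (2020), applied to the unit ball, implies the following. Let $\mu=1/(4(T+1))$. Let $\phi$ be a random function with finitely many possible values, each $T$-Lipschitz, $\mu$-strongly convex and $[0,1]$-valued. Then some probability measure $\omega$ on the ball satisfies

$$\int\mathbb E\phi\,d\omega-\mathbb E\min\phi\le\frac1T+\sqrt{\beta\int\operatorname{Var}\phi\,d\omega},\qquad\beta=Cd^4\log(dT).$$

Let $\mathcal F$ consist of the restrictions to $\mathcal X$ of all concave $1$-Lipschitz functions from the ball to $[0,1]$. This set is compact and convex. The ratio defining $\Gamma$ depends on finitely many moments of $\nu$, so by Carathéodory's theorem we may assume that $\nu$ has finite support.

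Extend each $h$ in the support to such a function on the ball, and apply the cited result to $\phi(x)=(1-h(x))/2+\mu\|x\|^2/2$. Round $\omega$ to a distribution $\pi$ on $\mathcal X$. Rounding changes each value of $h$ by at most $1/T$, so

$$\Delta_\nu(\pi)\le\frac4T+\sqrt\beta\Big(\sqrt{V_\nu(\pi)}+\frac1T\Big).$$

Thus $\Gamma=O(d^4\log(dT))$. Since $H+\log N=O(d\log T)$, Theorem 1 gives the claim. **q.e.d.**
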